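# Fast Rates and Optimal Bias in Many-Player α-Potential Games via Constrained Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

In an α-potential game, one function tracks the unilateral incentives of all $m$ players up to an error α. For offline learning of KL-regularized Nash equilibria in these games, Chen and Zhang (2026a) obtain a $\widetilde{\mathcal O}(1/n)$ rate with a bias $m\alpha$ and a constant $e^{\eta(m-1)}$, where $1/\eta$ is the regularization strength. Under their coverage assumption, we show that this constant can be made independent of $m$ whenever the potential has bounded range. Our self-play algorithm also lowers the bias to an explicit value of at most $m\eta\alpha^2/8$ when the error α holds in every context. This value is optimal, including its leading constant, among all learners that use subexponentially many samples.

## 1 Introduction

Nash equilibria are hard to compute in general-sum games, and α-potential games (Guo et al., 2023) are a broad class in which approximate equilibria become tractable. Offline learning adds a statistical obstacle. If each of $m$ players moves slightly away from the logging policy, the joint action distribution can leave the region covered by the data.

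Chen and Zhang (2026a, Theorem 6.1) bound the expected Nash gap of their Offline Potential Mirror Descent (OPMD), after $T$ iterations on $n$ samples, by

$$
\widetilde{\mathcal O}\Big(\frac{m\sqrt m}{\sqrt T}\Big)+m\alpha+\widetilde{\mathcal O}\Big(e^{\eta(m-1)}\,\frac{m\eta C_{\rm uni}\log(|\mathcal Q|/\delta)}{n}\Big). \tag{1}
$$

This bound is informative only when $n$ is exponential in $m$. Its statistical term matches their bound for general-sum games (Chen and Zhang, 2026b), so the potential helps only with computation.

We show that the potential also controls distribution shift. If it has range $B$, a policy that improves the regularized potential lies within total KL divergence $\eta B$ of the reference, however many players there are. Self-play improves the regularized potential until it reaches an approximate equilibrium. It therefore finds one before leaving the covered region. Our contributions are as follows.

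- **No exponential dependence on $m$.** We replace $e^{\eta(m-1)}$ by $\min\{e^{\eta(m-1)},e^{2B(e^\eta-1)}\}$ (Theorem 6.1). The proof of (1) takes $B=1$. In that case, for fixed η, our statistical term is linear in $m$ up to a logarithm and our optimization term is $\mathcal O(1/T)$.
- **The optimal bias.** We replace $m\alpha$ by $m\psi(\eta\alpha)/\eta\le\min\{m\alpha,m\eta\alpha^2/8\}$, up to a factor arbitrarily close to one, for an explicit function ψ. No learner with $e^{o(m)}$ samples improves the leading constant (Corollary 7.2).
- **The cost of removing the bias.** For $\eta\le1$ and bounded $B$, an oracle-based estimator has no bias and pays a factor $e^{\mathcal O(1+m\eta^2\alpha^2)}$ (Theorem 5.1). The order of this exponent is optimal.

## 2 Related Work

**Potential Games.** The regularized potential is a classical Lyapunov function for smoothed best-response dynamics (Hofbauer and Sandholm, 2002), and our update is the standard discretization of these dynamics. The principle that a nearby potential increases outside a set of approximate equilibria is due to Candogan et al. (2013); see also Anagnostides et al. (2022). For exact potential games with known payoffs, Cen et al. (2022) prove an $\mathcal O(1/\sqrt T)$ rate governed by the range of the potential. Our Lemma A.4 is a variant of their Lemma 4.3. Etesami (2026) studies online learning in Markov α-potential games. None of these works concerns offline data.

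**Offline Learning in Games.** Cui and Du (2022) introduced unilateral coverage. Fast rates under KL regularization are known for zero-sum games (Zhang et al., 2026) and, with a factor exponential in $m$, for multi-player games (Chen and Zhang, 2026a,b). We follow Chen and Zhang in deriving fast rates from the smoothness of the log-partition function. Controlling distribution shift through the $\chi^2$-divergence is familiar from importance weighting and single-agent offline learning (Cortes et al., 2010; Huang et al., 2024). What is new here is that a $\chi^2$-ball of radius independent of $m$ contains an approximate equilibrium with the optimal bias, and that self-play finds it.

## 3 Preliminaries

### 3.1 KL-Regularized Contextual Games

A context $x$ is drawn from a distribution ρ on a finite set $\mathcal X$. Player $i\in[m]$ has a finite action set $\mathcal A_i$, a reward $r_i(x,\boldsymbol a)\in[0,1]$, and a reference policy $\pi_i^{\rm ref}$ of full support. All joint policies are product policies. The regularized value and the Nash gap are

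$$
V_i^\pi(x)=\mathbb E_{\boldsymbol a\sim\pi}[r_i(x,\boldsymbol a)]-\eta^{-1}\mathrm{KL}\big(\pi_i(\cdot|x)\,\|\,\pi_i^{\rm ref}(\cdot|x)\big),
$$

$$
\mathrm{Gap}_{\rm NE}(\pi)=\mathbb E_{x\sim\rho}[G(\pi,x)],\qquad G(\pi,x)=\sum_{i=1}^m\Big(\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}(x)-V_i^\pi(x)\Big).
$$

### 3.2 The α-Potential Structure

Write $\operatorname{osc}f=\max f-\min f$.

**Assumption 3.1 (Potential of range $B$).** There is a function φ with $\operatorname{osc}\phi(x,\cdot)\le B$ for every $x$, such that

$$
\alpha_i(x):=\max_{\boldsymbol a_{-i}}\ \operatorname{osc}\,(r_i-\phi)(x,\cdot,\boldsymbol a_{-i})
$$

satisfies $\mathbb E_\rho[\alpha_i(x)]\le\alpha$ for every $i$. The learner knows $B$ but not φ.

The game is *uniformly* α-potential if $\alpha_i(x)\le\alpha$ for all $i$ and $x$. In that case $B=m(1+\alpha)$ is always valid. Team games, and their perturbations by private incentives, have $B=1$.

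Assumption 3.1 is the α-potential condition of Chen and Zhang (2026a) for $\Phi(\pi)=\mathbb E_\rho[\mathbb E_\pi\phi-\eta^{-1}\sum_i\mathrm{KL}(\pi_i\|\pi_i^{\rm ref})]$. Their definition permits other functions Φ, but the proof of their Lemma B.1 uses this form with $B=1$. That lemma assumes the structure for the *estimated* game. We need it only for the true game.

To describe the bias, for $s\ge0$ let

$$
\psi_p(s)=\log(1-p+pe^s)-ps,\qquad \psi(s)=\max_{p\in[0,1]}\psi_p(s)=\log\frac{e^s-1}{s}+\frac{s}{e^s-1}-1,
$$

with $\psi(0)=0$. This is the sharp constant in Hoeffding's lemma, also known as the logarithm of Specht's ratio. It is nondecreasing, with $\psi(s)\le s^2/8$ and $\psi(s)<s$ for $s>0$. Define

$$
F(x)=\eta^{-1}\sum_i\psi(\eta\alpha_i(x)),\qquad F=\mathbb E_\rho[F(x)].
$$

Then $F<m\alpha$ whenever $\alpha>0$. In a uniformly α-potential game, $F\le m\psi(\eta\alpha)/\eta\le m\eta\alpha^2/8$.

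### 3.3 Offline Learning Model

The data are $n$ i.i.d. tuples $(x_\tau,\boldsymbol a_\tau,\mathbf r_\tau)$ with $(x_\tau,\boldsymbol a_\tau)\sim\mu$. Each $r_{\tau,i}\in[0,1]$ has conditional mean $r_i(x_\tau,\boldsymbol a_\tau)$. The learner has finite classes $\mathcal Q_i\ni r_i$ of $[0,1]$-valued functions, and $|\mathcal Q|=\max_i|\mathcal Q_i|$. Let $\hat Q_i$ be a least-squares estimate in $\mathcal Q_i$, and let $\mathcal Z_i=\hat Q_i-r_i$. We write $\hat G$ for the gap $G$ computed with $\hat Q_i$ in place of $r_i$.

## 4 Data Coverage and Concentrability

We keep Assumption 4.4 of Chen and Zhang (2026a), written here for deterministic deviations.

**Assumption 4.1 (Reference-anchored unilateral concentrability).** For all $i,x,\boldsymbol a$,

$$
\rho(x)\,\pi_{-i}^{\rm ref}(\boldsymbol a_{-i}|x)\le C_{\rm uni}\,\mu(x,\boldsymbol a).
$$

Our statistical terms are multiples of

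$$
\Sigma_n=\frac{m\eta C_{\rm uni}\log(m|\mathcal Q|/\delta)}{n}.
$$

We measure the distribution shift of a policy by

$$
S(\pi,x)=\max_i\prod_{j\ne i}\Big(1+\chi^2\big(\pi_j(\cdot|x)\,\|\,\pi_j^{\rm ref}(\cdot|x)\big)\Big).
$$

The learner can compute $S$ exactly. Both of our algorithms minimize the empirical gap among candidates of small shift.

## 5 Constrained Regularized Equilibrium

### 5.1 The Estimator

We first allow an optimization oracle. Set

$$
\Lambda_*=\min\Big\{e^{\eta(m-1)},\ \exp\big(\sinh^2(\eta/2)\,(B+\alpha\sqrt m)^2\big)\Big\}.
$$

In each context $x$, let $\hat\pi(\cdot|x)$ minimize $\hat G(\pi,x)$ over the compact set $\{\pi:S(\pi,x)\le\Lambda_*\}$.

### 5.2 Statistical Guarantees

**Theorem 5.1.** *Suppose Assumptions 3.1 and 4.1 hold and the game is uniformly α-potential. With probability at least $1-\delta$,*

$$
\mathrm{Gap}_{\rm NE}(\hat\pi)\le32\,\Lambda_*\Sigma_n.
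$$

For fixed η and $B$, games with $\alpha=\mathcal O(1/\sqrt m)$ can thus be learned with no bias and no exponential factor. The proof is in Appendix A.4.

## 6 Constrained Self-Play

### 6.1 The Algorithm

Let

$$
\Lambda_B=\min\big\{e^{\eta(m-1)},\ e^{2B(e^\eta-1)}\big\}.
$$

**Algorithm 1 (Constrained Self-Play).** The inputs are the data, the classes $\mathcal Q_i$, the reference policy, η, $B$, $T$, and a tolerance $\kappa\in(0,1/2]$.

1. **Estimation.** Compute each $\hat Q_i$. Set $\pi^{(1)}=\pi^{\rm ref}$ and $\lambda=\kappa/\big(2e^{2\eta}(1+\eta B)\big)$.
2. **Self-play.** For $t=1,\dots,T$, every player $i$ computes
$$
\pi_i^{\dagger,(t)}(a_i|x)\propto\pi_i^{\rm ref}(a_i|x)\exp\Big(\eta\,\mathbb E_{\boldsymbol a_{-i}\sim\pi_{-i}^{(t)}}\hat Q_i(x,a_i,\boldsymbol a_{-i})\Big),
$$
$$
\pi_i^{(t+1)}=(1-\lambda)\pi_i^{(t)}+\lambda\pi_i^{\dagger,(t)}.
$$
3. **Selection.** In each context $x$, consider the $t\le T$ with $S(\pi^{(t)},x)\le\Lambda_B$. Output $\tilde\pi(\cdot|x)=\pi^{(t)}(\cdot|x)$ for one that minimizes $\hat G(\pi^{(t)},x)$.

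The algorithm does not use α or φ. It needs the same regressions and marginalizations as OPMD. For the selection step, each player shares two scalars per round and context: its empirical gap and its $\chi^2$-divergence.

### 6.2 Statistical Guarantees

**Theorem 6.1 (Main result).** *Under Assumptions 3.1 and 4.1, with probability at least $1-\delta$,*

$$
\mathrm{Gap}_{\rm NE}(\tilde\pi)\le\underbrace{\frac{12e^{2\eta}B(1+\eta B)}{\kappa^2T}}_{\text{optimization}}+\underbrace{(1+4\kappa)F}_{\text{bias}}+\underbrace{\frac{192\,\Lambda_B\Sigma_n}{\kappa}}_{\text{statistical}}.
$$

For fixed η, $B$ and κ, taking $T\ge n$ in a uniformly α-potential game gives

$$
\mathrm{Gap}_{\rm NE}(\tilde\pi)\le(1+4\kappa)\frac{m\eta\alpha^2}{8}+\mathcal O\Big(\frac{mC_{\rm uni}\log(m|\mathcal Q|/\delta)}{n}\Big).
$$

The optimization term in (1) treats η, the step size and the smallest action probability as constants. Ours is explicit, and we do not claim that its factor $e^{2\eta}$ is necessary.

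The selection step also removes the exponential dependence on $m$ from OPMD itself, with a worse constant in the bias.

**Proposition 6.2.** *Replace the update in Algorithm 1 by the OPMD update*
$$
\pi_i^{(t+1)}\propto(\pi_i^{(t)})^{\eta/(\eta+\gamma)}(\pi_i^{\dagger,(t)})^{\gamma/(\eta+\gamma)},
$$
*where $\gamma>0$ and $\gamma B\le1$. Under the same assumptions, with probability at least $1-\delta$,*

$$
\mathrm{Gap}_{\rm NE}(\tilde\pi)\le e^{2\eta}\Big(\frac{4B(1+\eta/\gamma)}{T}+2\eta\sum_i\mathbb E_\rho[\alpha_i(x)^2]+144\Lambda_B\Sigma_n\Big).
$$

### 6.3 Proof Sketch of Theorem 6.1

**Confinement.** An iterate whose true regularized potential is at least that of the reference has shift at most $\Lambda_B$. At such an iterate, the marginalized reward estimates are accurate.

**Ascent.** When the estimates are accurate, one step raises the true regularized potential by about $\lambda(\hat G-F)$. The exact bias comes from the Gibbs variational inequality.

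**Synthesis.** The regularized potential can rise by at most $B$. Some iterate therefore has both a small gap and a small shift, and the selection step does at least as well as that iterate. Appendix A gives the full proof.

## 7 Lower Bounds

A learner is any randomized map from the data, the function classes and the reference to a product policy. Its computation is unrestricted.

### 7.1 Optimality of the Bias

**Theorem 7.1.** *Let $\alpha\in(0,1]$, $s=\eta\alpha$ and $\beta\ge2/\sqrt m$. Let $p=l/k$ for integers $1\le l<k$. There is a family of single-context α-potential games with $B=0$, $C_{\rm uni}=k$, noiseless rewards and $|\mathcal Q|\le k\lceil\beta m\rceil$, such that every learner satisfies, on some member,*

$$
\mathbb E[\mathrm{Gap}_{\rm NE}]\ge\frac m\eta\big(1-ne^{-2\beta^2m}\big)\Big[\psi_p(s)-3s\beta-\frac{s^2}{\beta\sqrt m}\Big]_+.
$$

**Corollary 7.2.**

*(a) Fix $\eta>0$, $\alpha\in(0,1]$, $B\ge0$ and $\varepsilon>0$. There is a $k$ with the following property. Consider uniformly α-potential games of range at most $B$ with $C_{\rm uni}\le k$ and $|\mathcal Q|\le km$. If $m\to\infty$, $n/\log m\to\infty$ and $\log n=o(m)$, then the minimax value of $\mathbb E[\mathrm{Gap}_{\rm NE}]/m$ is eventually within ε of $\psi(\eta\alpha)/\eta$.*

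*(b) Suppose $\alpha\le1$, $5000/\sqrt m\le\eta\alpha\le1$ and $n\le\frac12e^{m\eta^2\alpha^2/5000}$. Then every learner has $\mathbb E[\mathrm{Gap}_{\rm NE}]\ge0.03\,m\eta\alpha^2$ on some α-potential game with $B=0$ and $C_{\rm uni}=2$.*

Part (a) shows that the bias in Theorem 6.1 is exact. For $\eta\le1$ and bounded $B$, part (b) matches the exponent in Theorem 5.1 up to a constant factor.

### 7.2 Dependence on the Range and the Regularization

**Theorem 7.3.** *Let $\eta\ge3$, $B\ge1$ and $m=1+\lfloor Be^\eta/(2\eta)\rfloor$. For every sufficiently large $n$, there are two exact potential games of range at most $B$, with $C_{\rm uni}=e^{2\eta}$ and $|\mathcal Q|=2$, such that every learner satisfies, on one of them,*

$$
\Pr\Big[\mathrm{Gap}_{\rm NE}\ge\frac{(26/25)^{m-1}}{512\,mn}\Big]\ge\frac14.
$$

Hence any factor Λ independent of $m$ in a bound $\Lambda\Sigma_n$ must have $\log\Lambda\ge\Omega(Be^\eta/\eta)-\mathcal O(\eta+\log B)$. The exponential dependence of $\Lambda_B$ on $B$ and its doubly exponential dependence on η are both unavoidable.

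## 8 Conclusion

A bounded potential makes offline equilibrium learning possible with a number of samples nearly linear in the number of players. With subexponentially many samples, the optimal bias per player is $\psi(\eta\alpha)/\eta$, and constrained self-play approaches it arbitrarily closely. It remains open to close the factor η between the exponents in Theorems 6.1 and 7.3, and to extend the confinement argument to Markov games.

## A Proof

Sections A.1–A.3 develop the tools, Section A.4 proves the upper bounds, and Section A.5 proves the lower bounds. We fix a context and omit it from the notation, except when averaging over ρ.

**Marginalization shorthand.** Given π, let $g_i,\hat g_i,\bar\phi_i:\mathcal A_i\to\mathbb R$ be the expectations of $r_i,\hat Q_i,\phi$ over $\boldsymbol a_{-i}\sim\pi_{-i}$. Set

$$
e_i=g_i-\bar\phi_i,\qquad z_i=\hat g_i-g_i,\qquad h_i=\hat g_i-\eta^{-1}\log(\pi_i/\pi_i^{\rm ref}).
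$$

Then $\operatorname{osc}e_i\le\alpha_i$. The empirical best response is $\pi_i^\dagger\propto\pi_i^{\rm ref}e^{\eta\hat g_i}=\pi_ie^{\eta h_i}$.

For a distribution $q$, let $K_q(f)=\log\mathbb E_qe^f-\mathbb E_qf\ge0$. By the Gibbs variational formula, player $i$ contributes

$$
G_i=\eta^{-1}\log\mathbb E_{\pi_i^{\rm ref}}e^{\eta g_i}-\langle\pi_i,g_i\rangle+\eta^{-1}\mathrm{KL}(\pi_i\|\pi_i^{\rm ref}) \tag{2}
$$

to $G$. This equals $\eta^{-1}$ times the KL divergence from $\pi_i$ to its true best response. If π has full support, rearranging gives

$$
\eta\hat G_i=\mathrm{KL}(\pi_i\|\pi_i^\dagger)=K_{\pi_i}(\eta h_i),\qquad \eta G_i=K_{\pi_i}(\eta h_i-\eta z_i). \tag{3}
$$

### A.1 Stability of the Log-Partition Function

**Lemma A.1.** *For distributions $q,q'$ and functions $f,z$:*

*(a) $K_q(f)\le\psi(s)$ if $\operatorname{osc}f\le s$.*

*(b) $\langle q'-q,f\rangle\le\mathrm{KL}(q'\|q)+K_q(f)$.*

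*(c) $\big|\sqrt{K_q(f+z)}-\sqrt{K_q(f)}\big|\le\operatorname{osc}(z)/\sqrt8$.*

*Proof.* For (a), assume $s>0$ and shift $f$ into $[0,s]$. Convexity gives $e^f\le1+(f/s)(e^s-1)$, so $K_q(f)\le\psi_p(s)$ with $p=\mathbb E_qf/s$. Part (b) is the Gibbs variational inequality.

For (c), let $k(u)=K_q(f+uz)$. Its second derivative is a variance of $z$, so $k''\le M:=\operatorname{osc}(z)^2/4$. Thus $0\le k(u)\le k(0)+uk'(0)+Mu^2/2$ for all real $u$, which forces $k'(0)^2\le2Mk(0)$. It follows that $k(1)\le(\sqrt{k(0)}+\sqrt{M/2})^2$. Exchanging $f$ and $f+z$ gives the other direction. ∎

### A.2 Concentrability Shift

**Lemma A.2.** *Fix $\Lambda\ge1$ and define*

$$
\epsilon_i(x)^2=\max_{a_i}\mathbb E_{\boldsymbol a_{-i}\sim\pi_{-i}^{\rm ref}}\big[\mathcal Z_i(x,a_i,\boldsymbol a_{-i})^2\big],\qquad\zeta(x)=\frac{\eta\Lambda}2\sum_i\epsilon_i(x)^2.
$$

*Every π with $S(\pi)\le\Lambda$ satisfies*

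$$
\frac\eta8\sum_i\operatorname{osc}(z_i)^2\le\zeta,\qquad\Big|\sqrt{G(\pi)}-\sqrt{\hat G(\pi)}\Big|\le\sqrt\zeta. \tag{4}
$$

*With probability at least $1-\delta$, we have $\mathbb E_\rho[\zeta]\le8\Lambda\Sigma_n$.*

*Proof.* By Cauchy–Schwarz and independence,

$$
z_i(a_i)^2\le\mathbb E_{\pi^{\rm ref}_{-i}}\big[(\pi_{-i}/\pi_{-i}^{\rm ref})^2\big]\,\epsilon_i^2\le\Lambda\epsilon_i^2.
$$

So $\operatorname{osc}(z_i)^2\le4\Lambda\epsilon_i^2$, which proves the first inequality in (4). The second follows from (3), Lemma A.1(c) and the triangle inequality in $\mathbb R^m$. For $\pi_i$ without full support, the per-player bound extends by continuity of (2) in $\pi_i$.

Applying Assumption 4.1 at the maximizing action of each context gives $\mathbb E_\rho[\epsilon_i^2]\le C_{\rm uni}\mathbb E_\mu[\mathcal Z_i^2]$. It remains to apply the standard least-squares argument.

For $f\in\mathcal Q_i$, let $v=\mathbb E_\mu(f-r_i)^2$ and $Y_\tau=(f-r_{\tau,i})^2-(r_i-r_{\tau,i})^2$, evaluated at sample τ. Then $|Y_\tau|\le1$, $\mathbb EY_\tau=v$ and $\mathbb EY_\tau^2\le4v$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-Y_\tau/8}\le e^{-v/16}$. Hence $\Pr[\sum_\tau Y_\tau\le0]\le e^{-nv/16}$.

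The least-squares estimate has $\sum_\tau Y_\tau\le0$. A union bound over $i$ and $f$ therefore gives $\mathbb E_\mu[\mathcal Z_i^2]\le16\log(m|\mathcal Q|/\delta)/n$ for all $i$, with probability at least $1-\delta$. ∎

### A.3 Geometry of the Regularized Potential

Shift φ so that it takes values in $[0,B]$, and let

$$
\Psi(\pi)=\mathbb E_\pi\phi-\eta^{-1}\sum_i\mathrm{KL}(\pi_i\|\pi_i^{\rm ref}).
$$

Then $\Psi\le B$ and $\Psi(\pi^{\rm ref})\ge0$.

Call π *tempered* if each ratio $f_j=\pi_j/\pi_j^{\rm ref}$ satisfies $f_j(a)\le e^\eta f_j(a')$ for all $a,a'$. This implies $e^{-\eta}\le f_j\le e^\eta$. The reference and all regularized best responses are tempered, and arithmetic and normalized geometric mixtures preserve the property. So every iterate of either update rule is tempered.

**Lemma A.3 (Confinement).** *A tempered π has $S(\pi)\le e^{\eta(m-1)}$. If also $\Psi(\pi)\ge\Psi(\pi^{\rm ref})$, then $S(\pi)\le\Lambda_B$.*

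*Proof.* The first claim follows from $1+\chi^2(\pi_j\|\pi_j^{\rm ref})=\mathbb E_{\pi_j}f_j\le e^\eta$.

For $0<f\le e^\eta$, Taylor's formula gives

$$
f\log f-f+1=(f-1)^2\int_0^1\frac{1-u}{1+u(f-1)}\,du.
$$

The integral decreases in $f$. At $f=e^\eta$ it equals

$$
\frac{\eta e^\eta-e^\eta+1}{(e^\eta-1)^2}\ge\frac{\eta}{2(e^\eta-1)},
$$

where the inequality is equivalent to $\tanh(\eta/2)\le\eta/2$. Averaging under $\pi_j^{\rm ref}$ yields

$$
\chi^2(\pi_j\|\pi_j^{\rm ref})\le\frac{2(e^\eta-1)}{\eta}\,\mathrm{KL}(\pi_j\|\pi_j^{\rm ref}).
$$

The hypothesis on Ψ gives $\sum_j\mathrm{KL}(\pi_j\|\pi_j^{\rm ref})\le\eta B$. Since $1+y\le e^y$, we conclude that $S(\pi)\le e^{2B(e^\eta-1)}$. ∎

**Lemma A.4 (Relative smoothness).** *For π and π′ of full support, with $h_i,e_i,z_i$ evaluated at π,*

$$
\Psi(\pi')-\Psi(\pi)\ge\sum_i\Big[\langle\pi_i'-\pi_i,\,h_i-e_i-z_i\rangle-(\eta^{-1}+B)\,\mathrm{KL}(\pi_i'\|\pi_i)\Big].
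$$

*Proof.* Let $\pi_i^u=\pi_i+u(\pi_i'-\pi_i)$ and $\xi_i=(\pi_i'-\pi_i)/\pi_i^u$. Multilinearity and $0\le\phi\le B$ give

$$
\frac{d^2}{du^2}\mathbb E_{\pi^u}\phi=\mathbb E_{\pi^u}\Big[\phi\Big(\big(\textstyle\sum_i\xi_i\big)^2-\sum_i\xi_i^2\Big)\Big]\ge-B\sum_i\mathbb E_{\pi^u_i}\xi_i^2=-B\sum_i\frac{d^2}{du^2}\mathrm{KL}(\pi_i^u\|\pi_i).
$$

So $\mathbb E_{\pi^u}\phi+B\sum_i\mathrm{KL}(\pi_i^u\|\pi_i)$ is convex on $[0,1]$. Comparing it with its tangent at $0$ gives

$$
\mathbb E_{\pi'}\phi-\mathbb E_\pi\phi\ge\sum_i\big[\langle\pi_i'-\pi_i,\bar\phi_i\rangle-B\,\mathrm{KL}(\pi_i'\|\pi_i)\big].
$$

The claim follows from $\bar\phi_i=\hat g_i-e_i-z_i$ and the identity

$$
\mathrm{KL}(\pi_i'\|\pi_i^{\rm ref})-\mathrm{KL}(\pi_i\|\pi_i^{\rm ref})=\mathrm{KL}(\pi_i'\|\pi_i)+\langle\pi_i'-\pi_i,\log(\pi_i/\pi_i^{\rm ref})\rangle.\qquad∎
$$

**Lemma A.5 (A good iterate precedes any exit).** *Consider tempered iterates with $\pi^{(1)}=\pi^{\rm ref}$. Suppose there are $c>0$ and $b\ge0$ such that*

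$$
S(\pi^{(t)})\le\Lambda_B\quad\Longrightarrow\quad\Psi(\pi^{(t+1)})-\Psi(\pi^{(t)})\ge c\,\big(\hat G(\pi^{(t)})-b\big).
$$

*Then the selected policy satisfies $\hat G(\tilde\pi)\le b+B/(cT)$.*

*Proof.* Call an iterate admissible if $S\le\Lambda_B$. The first iterate is admissible. If the claim fails, every admissible iterate with $t\le T$ has $\hat G>b+B/(cT)$, so its step raises Ψ by more than $B/T$. By induction and Lemma A.3, every iterate is then admissible. This gives $\Psi(\pi^{(T+1)})>\Psi(\pi^{\rm ref})+B\ge B$, a contradiction. ∎

### A.4 Closing the Upper Bounds

**Proof of Theorem 5.1.** A regularized equilibrium $\pi^*$ of the true game exists by Brouwer's theorem. It satisfies $\pi_j^*\propto\pi_j^{\rm ref}e^{\eta g_j}$, so it is tempered. For independent $a,a'\sim\pi_j^*$,

$$
1+\chi^2(\pi_j^*\|\pi_j^{\rm ref})=\mathbb Ee^{\eta g_j(a)}\,\mathbb Ee^{-\eta g_j(a')}=\mathbb E\cosh\big(\eta(g_j(a)-g_j(a'))\big)\le1+4\sinh^2(\eta/2)\operatorname{Var}(g_j).
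$$

The inequality uses $\cosh(\eta y)-1\le(\cosh\eta-1)y^2$ for $|y|\le1$. All variances here are under $\pi^*$.

The centered functions $\bar\phi_j$ are projections of φ onto mutually orthogonal subspaces of $L^2(\pi^*)$. Bessel's inequality gives $\sum_j\operatorname{Var}(\bar\phi_j)\le\operatorname{Var}(\phi)\le B^2/4$. Also $\operatorname{Var}(e_j)\le\alpha^2/4$. By Minkowski's inequality,

$$
\sum_j\operatorname{Var}(g_j)\le(B+\alpha\sqrt m)^2/4.
$$

Together with the first claim of Lemma A.3, this shows $S(\pi^*)\le\Lambda_*$.

Now apply (4) twice with $\Lambda=\Lambda_*$. Since $G(\pi^*)=0$, we get $\hat G(\hat\pi)\le\hat G(\pi^*)\le\zeta$, and then $G(\hat\pi)\le4\zeta$. Average over ρ and use Lemma A.2. ∎

**Proof of Theorem 6.1.** Define ζ with $\Lambda=\Lambda_B$. Let π be an iterate with $S(\pi)\le\Lambda_B$. Write $d_i=\pi_i^\dagger-\pi_i$ and $\pi_i^+=\pi_i+\lambda d_i$.

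*Step 1: the first-order term.* The function $\eta h_i$ equals $\log(\pi_i^\dagger/\pi_i)$ up to a constant, so

$$
\eta\langle d_i,h_i\rangle=\mathrm{KL}(\pi_i^\dagger\|\pi_i)+\mathrm{KL}(\pi_i\|\pi_i^\dagger).
$$

By Lemma A.1(b),

$$
\eta\langle d_i,e_i+z_i\rangle\le\mathrm{KL}(\pi_i^\dagger\|\pi_i)+K_{\pi_i}(\eta e_i+\eta z_i).
$$

Parts (a) and (c) of that lemma give

$$
\sqrt{K_{\pi_i}(\eta e_i+\eta z_i)}\le\sqrt{\psi(\eta\alpha_i)}+\eta\operatorname{osc}(z_i)/\sqrt8.
$$

Subtract the second display from the first and sum over $i$. Using (3), (4) and Minkowski's inequality, we obtain

$$
\sum_i\langle d_i,h_i-e_i-z_i\rangle\ge\hat G(\pi)-\big(\sqrt{F(x)}+\sqrt\zeta\big)^2. \tag{5}
$$

*Step 2: the second-order term.* Both $\pi_i$ and $\pi_i^\dagger$ are tempered, so $f=\pi_i^\dagger/\pi_i\le e^{2\eta}$. Therefore

$$
f-1-\log f=\int_1^f\frac{u-1}{u}\,du\ge\frac{(f-1)^2}{2e^{2\eta}}.
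$$

Averaging under $\pi_i$ gives $\chi^2(\pi_i^\dagger\|\pi_i)\le2e^{2\eta}\eta\hat G_i$. Also $\mathrm{KL}(\pi_i^+\|\pi_i)\le\chi^2(\pi_i^+\|\pi_i)=\lambda^2\chi^2(\pi_i^\dagger\|\pi_i)$. By the choice of λ,

$$
(\eta^{-1}+B)\sum_i\mathrm{KL}(\pi_i^+\|\pi_i)\le\lambda\kappa\,\hat G(\pi). \tag{6}
$$

*Step 3: synthesis.* Lemma A.4, (5) and (6) verify the hypothesis of Lemma A.5 with

$$
c=\lambda(1-\kappa),\qquad b=\big(\sqrt{F(x)}+\sqrt\zeta\big)^2/(1-\kappa).
$$

Since $S(\tilde\pi)\le\Lambda_B$, that lemma and (4) yield

$$
\sqrt{(1-\kappa)G(\tilde\pi)}\le\sqrt{F(x)}+2\sqrt\zeta+\sqrt{B/(\lambda T)}.
$$

Use $(u+v)^2\le(1+\kappa)(u^2+v^2/\kappa)$ and $\frac{1+\kappa}{1-\kappa}\le1+4\kappa\le3$ to get

$$
G(\tilde\pi)\le(1+4\kappa)F(x)+\frac3\kappa\Big(8\zeta+\frac{2B}{\lambda T}\Big).
$$

This holds in every context, however large $\zeta(x)$ is. Average over ρ, substitute λ, and apply Lemma A.2. ∎

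**Proof of Proposition 6.2.** The update is $\pi_i^+\propto\pi_ie^{\omega h_i}$, where $1/\omega=1/\eta+1/\gamma\ge1/\eta+B$. Let $D_i=\mathrm{KL}(\pi_i\|\pi_i^+)=K_{\pi_i}(\omega h_i)$ and $o_i=\operatorname{osc}(e_i+z_i)$. Then

$$
\omega\langle\pi_i^+-\pi_i,h_i\rangle=D_i+\mathrm{KL}(\pi_i^+\|\pi_i).
$$

Pinsker's inequality gives

$$
\langle\pi_i^+-\pi_i,e_i+z_i\rangle\le o_i\sqrt{D_i/2}\le\frac{D_i}{2\omega}+\frac{\omega o_i^2}{4}.
$$

By Lemma A.4, $\Psi(\pi^+)-\Psi(\pi)\ge\sum_i\big[D_i/(2\omega)-\omega o_i^2/4\big]$.

With $q_v\propto\pi_ie^{vh_i}$, Taylor's formula reads

$$
K_{\pi_i}(vh_i)=v^2\int_0^1(1-u)\operatorname{Var}_{q_{uv}}(h_i)\,du.
$$

Since $\operatorname{osc}h_i\le2$, we have $q_{u\eta}\le e^{2\eta}q_{u\omega}$, and the same comparison holds for the variances. Hence $D_i\ge e^{-2\eta}(\omega/\eta)^2\eta\hat G_i$.

If $S(\pi)\le\Lambda_B$, then (4) gives $\sum_io_i^2\le2\sum_i\alpha_i^2+16\zeta/\eta$. So Lemma A.5 applies with

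$$
c=\frac{\omega e^{-2\eta}}{2\eta},\qquad b=e^{2\eta}\Big(\eta\sum_i\alpha_i^2+8\zeta\Big).
$$

Finally, (4) gives $G(\tilde\pi)\le2\hat G(\tilde\pi)+2\zeta$. Average over ρ and apply Lemma A.2. ∎

### A.5 Closing the Lower Bounds

**Proof of Theorem 7.1.** In the games below, following the observed incentives moves the players into a region where their incentives are unknown.

*Step 1: construction.* Let $\mathcal A_i=\mathbb Z_k$. Take each reference to be the uniform distribution $u$, and take μ uniform, so that $C_{\rm uni}=k$. For $\theta\in\mathbb Z_k$, let $I_\theta=\{\theta,\dots,\theta+l-1\}$. Let $N$ count the players whose action lies in $I_0$, and let $N_{-i}$ be this count without player $i$.

Put $t_0=\lfloor(p+\beta)m\rfloor$ and $M=\lceil\beta m\rceil$. For $t\in\{t_0+1,\dots,t_0+M\}$, define

$$
r_i^{\theta,t}(\boldsymbol a)=\begin{cases}\alpha\,\mathbf 1\{a_i\in I_0\},&N_{-i}<t,\\ \alpha\,\mathbf 1\{a_i\in I_\theta\},&N_{-i}\ge t.\end{cases}
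$$

These functions form $\mathcal Q_i$. Each game is α-potential with $\phi=0$.

Draw θ and $t$ independently and uniformly. By Hoeffding's inequality, all samples have $N\le t_0$ with probability at least $1-ne^{-2\beta^2m}$. On this event the data, and hence the learner's output, are independent of $(\theta,t)$. Since gaps are nonnegative, it suffices to bound $\mathbb E_{\theta,t}G(\pi)$ for a fixed π.

Let $q_i=\pi_i(I_0)$ and $w_i=\Pr_\pi[N_{-i}\ge t]$. Then $\eta g_i=s\big((1-w_i)\mathbf 1_{I_0}+w_i\mathbf 1_{I_\theta}\big)$. Dropping the KL term in (2) gives

$$
\eta G_i\ge K_u(\eta g_i)-\langle\pi_i-u,\eta g_i\rangle. \tag{7}
$$

*Step 2: the first term.* We have $K_u(s\mathbf 1_{I_0})=K_u(s\mathbf 1_{I_\theta})=\psi_p(s)\le s^2/8$. The function $\eta g_i$ differs from one of $s\mathbf 1_{I_0}$ and $s\mathbf 1_{I_\theta}$ by a function of oscillation at most $2s\min\{w_i,1-w_i\}$. Lemma A.1(c) gives

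$$
K_u(\eta g_i)\ge\psi_p(s)-\tfrac{s^2}2\min\{w_i,1-w_i\}\ge\psi_p(s)-s^2w_i(1-w_i).
$$

Let $N_{-i}'$ be an independent copy of $N_{-i}$ under π. Each has variance at most $m/4$, so

$$
\mathbb E_t[w_i(1-w_i)]=\Pr[N_{-i}<t\le N_{-i}']\le\frac{\mathbb E|N_{-i}'-N_{-i}|}{M}\le\frac1{\beta\sqrt m}.
$$

*Step 3: the second term.* Since $\mathbb E_\theta\mathbf 1_{I_\theta}$ is constant and $w_i$ does not depend on θ,

$$
\mathbb E_{\theta,t}\langle\pi_i-u,\eta g_i\rangle=s\,(q_i-p)\,\mathbb E_\pi f(N_{-i}),\qquad f(y):=\Pr\nolimits_t[y<t].
$$

On the integers, $f$ is $1/M$-Lipschitz, takes values in $[0,1]$, and vanishes above $(p+2\beta)m$. Using $\sum_iq_i=\mathbb EN$,

$$
\begin{aligned}
\sum_i(q_i-p)\,\mathbb Ef(N_{-i})&\le\mathbb E[f(N)]\,(\mathbb EN-pm)+m/M\\
&\le\mathbb E[f(N)(N-pm)]+\mathbb E|N-\mathbb EN|+m/M\\
&\le2\beta m+\sqrt m/2+1/\beta\ \le\ 3\beta m.
\end{aligned}
$$

The last step uses $\beta\sqrt m\ge2$. Summing (7) over $i$ and combining Steps 2 and 3 proves the theorem. ∎

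**Proof of Corollary 7.2.** For the lower bound in (a), choose $p=l/k$ and $\beta\in(0,1]$ with $\psi_p(s)-3s\beta\ge\psi(s)-\eta\varepsilon/2$. Then let $m\to\infty$ in Theorem 7.1.

For the upper bound, apply Theorem 6.1 with a small fixed κ, $T=m$ and $\delta=1/m$. On the failure event the output is still tempered, so its gap is at most $2m$ by (3) and Lemma A.1(a).

For (b), take $k=2$, $p=1/2$ and $\beta=s/100$. For $s\le1$ we have $\psi_{1/2}(s)=\log\cosh(s/2)\ge s^2/9$. The bracket in Theorem 7.1 is then at least $(1/9-0.03-0.02)s^2\ge0.06s^2$, and $1-ne^{-2\beta^2m}\ge1/2$. ∎

**Proof of Theorem 7.3.**

*Step 1: construction.* Actions lie in $\{0,1\}$. Players $j<m$ have $\pi_j^{\rm ref}(1)=p:=e^{-2\eta}$, and player $m$ has a uniform reference. Take $\mu=\pi^{\rm ref}$, so that $C_{\rm uni}=e^{2\eta}$.

Let $q_0=e^{-\eta}/4$, and let $W(\boldsymbol a_{-m})$ be the likelihood ratio of $\mathrm{Ber}(q_0)^{m-1}$ to $\mathrm{Ber}(p)^{m-1}$. It is increasing in each coordinate, and

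$$
U:=\mathbb E_\mu W^2=\Big(1+\frac{(q_0-p)^2}{p(1-p)}\Big)^{m-1}\ge\big(1+(\tfrac14-e^{-\eta})^2\big)^{m-1}\ge(26/25)^{m-1}.
$$

Set $\epsilon=(32m\eta Un)^{-1/2}$. For $\sigma\in\{-1,1\}$, let $P_\sigma=\sigma\epsilon\,a_mW$ and define

$$
r_j^\sigma=\frac1{2\eta}+\Big(1-\frac1\eta\Big)a_j\prod_{l<m,\ l\ne j}\Big(1-\frac{a_l}B\Big)+P_\sigma\quad(j<m),\qquad r_m^\sigma=\frac12+P_\sigma.
$$

This game has the exact potential

$$
\Big(1-\frac1\eta\Big)B\Big[1-\prod_{j<m}\Big(1-\frac{a_j}B\Big)\Big]+P_\sigma.
$$

For large $n$ we have $\epsilon\|W\|_\infty\le1/(4\eta)$. The potential then has range at most $B$, and all rewards lie in $[\frac1{4\eta},1-\frac1{4\eta}]$. The observed rewards are conditionally independent Bernoulli variables with these means.

*Step 2: the sign cannot be identified.* For means in this interval, $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(y'))\le8\eta(y-y')^2$. The KL divergence between the two laws of the dataset is therefore at most $16nm\eta\epsilon^2U=1/2$. By Pinsker's inequality, every test for σ errs with probability at least $1/4$ under one of the two signs.

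*Step 3: approximate equilibria have a large shift.* Write $q_j=\pi_j(1)$. In any equilibrium of the game with $\epsilon=0$, each $j<m$ satisfies

$$
q_j=\frac{pe^{y_j}}{1-p+pe^{y_j}},\qquad y_j=(\eta-1)\prod_{l<m,\ l\ne j}(1-q_l/B).
$$

Since $0\le y_j\le\eta-1$, we have $q_j\le e^{-\eta-1}$, and so $\sum_{l<m}q_l/B\le1/(2e\eta)$. This gives $y_j\ge\eta-1.2$ and

$$
q_j\ge\frac{e^{-\eta-1.2}}{1+e^{-4}}>q_0.
$$

The unperturbed gap is thus bounded away from zero on the compact set $\{\min_{j<m}q_j\le q_0\}$. The perturbation changes the gap by at most $2m\epsilon\|W\|_\infty$, which tends to zero.

Let $\Delta_n=U/(512mn)$. For large $n$, any policy with gap below $\Delta_n$ in either game has $q_j>q_0$ for all $j<m$. Monotonicity of $W$ then gives $\mathbb E_\pi W\ge\mathbb E_{\mathrm{Ber}(q_0)^{m-1}}W=U$.

*Step 4: a small gap identifies the sign.* Suppose π has gap below $\Delta_n$ in game σ. The best response of player $m$ plays $1$ with probability $\frac12+\frac\sigma2\tanh(\eta\epsilon\,\mathbb E_\pi W/2)$. If $\sigma(q_m-\frac12)\le0$, then Pinsker's inequality gives, for large $n$,

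$$
G_m\ge\frac1{2\eta}\tanh^2(\eta\epsilon U/2)\ge\frac{\eta\epsilon^2U^2}{16}=\Delta_n,
$$

a contradiction. So the sign of $q_m-\frac12$ equals σ whenever the gap is below $\Delta_n$. By Step 2, the gap is at least $\Delta_n$ with probability at least $1/4$ in one of the two games. ∎
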